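# Approximation Algorithms for MAX SAT without the Clauses: A Value Query Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instance of weighted MAX SAT gives a value to each truth assignment, and two instances are equivalent if they give the same values. We study randomized algorithms that can only query these values. The clauses may be arbitrary in number, length and nonnegative weight. For $n$ variables and fixed $\epsilon>0$, we show that $n\,\mathrm{polylog}\,n$ queries suffice for performance guarantee $1-\epsilon$ if computing time is unrestricted, and that $\Omega(n)$ queries are necessary for $1/2+\epsilon$. The upper bound extends to every maximum constraint satisfaction problem of bounded arity and domain size. In polynomial time, every guarantee attainable for MAX SAT from the clauses is attainable, up to $\epsilon$, from polynomially many queries. With both polynomial time and $n\,\mathrm{polylog}\,n$ queries, we obtain $0.785$ for MAX SAT and $7/8-\epsilon$ for MAX 3SAT.

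## 1 Introduction

MAX SAT asks for a truth assignment that satisfies clauses of the largest possible total weight. Yannakakis [18] obtained the performance guarantee $0.75$ by using network flows to rewrite the input as a constant plus a more convenient instance. Goemans and Williamson [9] passed $0.75$ with semidefinite programming. Asano, Hori, Ono and Hirata [2] refined the rewriting, showed that it leaves their semidefinite program unchanged, and reached $0.767$. Later bounds include $0.7968$ [3] and, in a recent preprint, $5/6$ [20]. The guarantee $7/8$ is impossible under the Unique Games Conjecture and P $\ne$ NP [4].

The method of [2],[18] exploits the fact that many instances have the same objective function. This raises the question of whether an algorithm needs the clauses at all. We therefore let it ask only for the values of truth assignments. Its guarantee then holds for all equivalent instances at once.

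The closest earlier result concerns MAX CUT. Plevrakis, Ragavan and Weinberg [15], building on [17], showed that a nearly linear number of cut queries is necessary and sufficient for any fixed guarantee strictly between $1/2$ and $1$. Their algorithm samples edges, which are determined by the cut function. Clauses are not determined by the objective function, and their contributions can cancel. If clauses have at most $k$ literals, the function can be learned exactly [6], but this may take on the order of $n^k$ queries.

In this paper, we prove the following for every fixed $\epsilon>0$. Here $\tilde O(n)$ means $n(\log n)^{O(1)}$, with constants, including the exponent, that depend on $\epsilon$.

| Problem | Guarantee | Queries | Time |
|---|---|---|---|
| MAX SAT; MAX CSP of bounded arity and domain size | $1-\epsilon$ | $\tilde O(n)$ | exponential |
| MAX SAT | $1/2+\epsilon$ | $\Omega(n)$ necessary | any |
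| MAX SAT, given any $\alpha$-approximation algorithm that reads the clauses | $\alpha-\epsilon$ | polynomial | polynomial |
| MAX SAT | $11/14-\epsilon$ | $\tilde O(n)$ | polynomial |
| MAX 3SAT | $7/8-\epsilon$ | $\tilde O(n)$ | polynomial |

The first two lines determine the query complexity of approximating MAX SAT up to logarithmic factors. The third shows that hiding the clauses does not change its polynomial time approximation threshold. In the last line, exceeding $7/8$ is NP-hard even when the clauses are given [10]. We do not improve the best known guarantee for explicitly given instances.

The main tool samples low degree Fourier coefficients with polylogarithmically many queries per sample. It adapts the random subsets of varying densities that Dell, Lapinskas and Meeks [8] use to count and sample the edges of an unweighted hypergraph. Here we must also handle real weights, cancellation and clauses of unbounded length. Other borrowed ideas are credited where they are used.

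## 2 Preliminaries

Truth assignments are vectors $x\in\{-1,1\}^n$, where $n\ge2$. A clause $C$ has a nonempty set $S_C\subseteq[n]$ of variables, length $|C|=|S_C|$ and weight $w(C)\ge0$. Let $a_i^C$ be the value of $x_i$ that makes its literal in $C$ false. The indicator that $C$ is false is

$$U_C(x)=\prod_{i\in S_C}\frac{1+a_i^Cx_i}{2}.$$

The objective function of an instance $\mathcal C$ is $F_{\mathcal C}=\sum_Cw(C)(1-U_C)$. Instances are *equivalent* if their objective functions agree. Taking expectations shows that this is the same as the strong equivalence of [2].

An algorithm receives $n$ and an oracle for an objective function $F$. It has *performance guarantee* $\alpha$ if its output $x$ satisfies $\mathbf E F(x)\ge\alpha\,\mathrm{OPT}$ for every $F$, where $\mathrm{OPT}=\max F$. For statements about time, the answers are rational and their length counts as part of the input size.

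A *rewriting* of $F$ is an identity $F=c+F_{\mathcal C}$ with $c\ge0$. Applying an $\alpha$-approximation algorithm to $\mathcal C$ gives value $c+\alpha(\mathrm{OPT}-c)$. The flow computations of [2],[18] find particular rewritings.

We call $W$ a *weight bound* for a function $F$ if, for some real $c_0$,

$$F=c_0-\sum_Cw(C)U_C,\qquad w(C)\ge0,\qquad \sum_Cw(C)\le W. \tag{1}$$

Write $\chi_S(x)=\prod_{i\in S}x_i$ and $F=\sum_S\hat F(S)\chi_S$. The norm $\|F\|=\sum_S|\hat F(S)|$ is at least $\max|F|$. By (1),

$$\hat F(S)=-\sum_{C:\,S\subseteq S_C}w(C)2^{-|C|}\chi_S(a^C)\qquad(S\ne\emptyset). \tag{2}$$

To *perturb* $x$ is to flip each coordinate independently with probability $\epsilon$, where $0<\epsilon\le1/5$. This is a standard way to deal with long clauses [1]. Let $\mathcal NF(x)$ be the expected value of $F$ after perturbing $x$. The operator $\mathcal N$ multiplies $\hat F(S)$ by $\rho^{|S|}$, where $\rho=1-2\epsilon$.

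**Lemma 1** *The following statements hold.*

*(a) Let $F$ be an objective function and $W=F(1,\dots,1)+F(-1,\dots,-1)$. Every rewriting satisfies $c+\sum_Cw(C)\le W\le2\,\mathrm{OPT}$.*

*(b) Under (1), $\mathcal NF(x)\ge F(x)-\epsilon W$ for all $x$.*

*(c) Under (1), if $d\ge\epsilon^{-1}\ln(1/\epsilon)$, then $\sum_{|C|>d}w(C)\|\mathcal NU_C\|\le\epsilon W$.*

**Proof.** Each clause is satisfied by at least one of two complementary assignments, which gives (a). A satisfied clause remains satisfied with probability at least $1-\epsilon$, which gives (b). Finally, $\|\mathcal NU_C\|=((1+\rho)/2)^{|C|}=(1-\epsilon)^{|C|}$, which gives (c). □

For MAX SAT we always use the $W$ of (a). An additive loss of $O(\epsilon W)$, or a failure probability of $\epsilon$, then costs only $O(\epsilon)$ in the guarantee. We rescale $\epsilon$ when stating theorems.

## 3 A Sampling Algorithm for Fourier Coefficients

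Let $W$ be a weight bound for $F$, and fix $d\ge1$. We construct a random weighted monomial whose expectation is close, in the norm $\|\cdot\|$, to the degree $d$ part of $F$, up to the factor $d!$ that comes from ordering the variables.

For $v\subseteq[n]$, let $z^v$ be $z$ with the coordinates in $v$ flipped, and let $D_vF(z)=F(z)-F(z^v)$. These operators commute. A *box* is a sequence $u=(u_1,\dots,u_d)$ of subsets of $[n]$. For a tuple $T=(i_1,\dots,i_d)$, we write $T\in u$ if $i_j\in u_j$ for all $j$. Define

$$\Delta_uF=D_{u_1}\cdots D_{u_d}F.$$

One value of $\Delta_uF$ costs $2^d$ queries. Note that $\Delta_uU_C=0$ if some $u_j$ misses $S_C$.

A tuple is *proper* if its entries are distinct. We regard a proper tuple $T$ also as a set and as a box of singletons, and put

$$A_T(z)=2^{-d}\chi_T(z)\Delta_TF(z)=\sum_{S\supseteq T}\hat F(S)\chi_{S\setminus T}(z). \tag{3}$$

Thus $\mathbf E A_T(z)=\hat F(T)$ for uniform $z$.

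The procedure $\mathrm{Decode}(z,u)$ tries to identify a dominant tuple of $u$, one bit at a time. Let $\ell=\lceil\log_2(n+1)\rceil$. For each $j\in[d]$ and $h\in[\ell]$, split $u_j$ according to the $h$-th binary digit of its elements. This gives two boxes $v^0,v^1$. Set the $h$-th digit of $i_j$ to $1$ if $|\Delta_{v^1}F(z)|>|\Delta_{v^0}F(z)|$, and to $0$ otherwise. Return $T=(i_1,\dots,i_d)$ if it is proper and $T\in u$, and return nothing otherwise.

Set

$$\gamma=\max_{k\ge1}k^d2^{-k/2},\qquad \eta=\frac{\epsilon}{\gamma(3+6d\ell2^d)},\qquad L=\frac\gamma\eta\Big(\frac2\eta\Big)^d.$$

A *scale* is a vector $p=(p_1,\dots,p_d)$ of powers of $1/2$ in the interval $[\eta^2/(2n^d),1]$. Let $P$ be the number of scales, and let $M=\lceil2P\ln(1/\eta)\rceil$. A *random box of scale $p$* puts each $i$ in each $u_j$ independently with probability $p_j$. It contains a given tuple with probability $\pi(p)=p_1\cdots p_d$. To condition on $T\in u$, we simply add $i_j$ to $u_j$ for every $j$.

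The algorithm is as follows.

**Step 1.** Choose $z$ and a scale $p$ uniformly, and choose a random box $u$ of scale $p$. Compute $T=\mathrm{Decode}(z,u)$. If nothing is returned, or if $|A_T(z)|>LW\pi(p)$, output weight $\omega=0$ and stop.

**Step 2.** Keeping $z$ and $T$ fixed, perform $M$ independent trials. In each, choose a uniform scale $p'$ and a random box $u'$ of that scale conditioned on $T\in u'$. The trial succeeds if $\mathrm{Decode}(z,u')=T$ and $|A_T(z)|\le LW\pi(p')$. Let $\tau$ be the index of the first success, or $M$ if there is none.

**Step 3.** Output $T$ with weight $\omega=\tau A_T(z)/\pi(p)$.

Step 2 compensates for the unknown probability of finding $T$. It is the geometric resampling of [13].

We have $|\omega|\le MLW$, and $P,L,M$ are all $(\log n)^{O(1)}$. The queries can be made in two rounds: first those of the initial decoding, and then all the others.

## 4 Analysis

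The hidden clauses enter only through the numbers

$$B_T=\sum_{C:\,T\in (S_C)^d}w(C)2^{-|C|/2}\qquad(T\in[n]^d),$$

which we define for improper tuples too. Their sum is

$$\beta=\sum_Cw(C)|C|^d2^{-|C|/2}\le\gamma W.$$

We may assume $\beta>0$, since otherwise $F$ is constant. For uniform $z$, every point at which $\Delta_uU_C(z)$ evaluates $U_C$ is uniform. Since $\mathbf E U_C^2=2^{-|C|}$, the triangle inequality gives

$$\big(\mathbf E(\Delta_uU_C)^2\big)^{1/2}\le2^d2^{-|C|/2},\qquad \mathbf E|A_T|\le(\mathbf EA_T^2)^{1/2}\le B_T. \tag{4}$$

For $T\in u$, define the *interference*

$$I(T,u)=\sum_{T'\in u,\ T'\ne T}B_{T'}.$$

**Lemma 2** *For every box $u$ and proper tuple $T\in u$,*

$$\mathbf E_z\big[\,|A_T(z)|\cdot\mathbf 1\{\mathrm{Decode}(z,u)\ne T\}\big]\le3d\ell\,I(T,u).$$

**Proof.** Say that $C$ *interferes* if $(S_C)^d$ contains a tuple of $u$ other than $T$. The sum of $w(C)2^{-|C|/2}$ over these clauses is at most $I(T,u)$.

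If $C$ does not interfere, then either $S_C$ misses some $u_j$, or $S_C\cap u_j=\{i_j\}$ for all $j$. In both cases, every box $v$ with $v_j\subseteq u_j$ for all $j$ satisfies

$$\Delta_vU_C=\mathbf 1\{T\in v\}\,\Delta_TU_C.$$

Hence only interfering clauses contribute to $e_v=\Delta_vF-\mathbf 1\{T\in v\}\Delta_TF$. By (4),

$$\mathbf E|e_v|\le2^d(1+\mathbf 1\{T\in v\})\,I(T,u).$$

Consider one of the $d\ell$ digits. Let $v$ be the one of its two boxes that contains $T$, and let $v'$ be the other. If the digit is decoded wrongly, then $|\Delta_vF(z)|\le|\Delta_{v'}F(z)|$. This implies

$$2^d|A_T(z)|=|\Delta_TF(z)|\le|e_v(z)|+|e_{v'}(z)|.$$

Take expectations and sum over the digits. □

Call $T$ *heavy* if $B_T\ge\eta\beta/n^d$. The next lemma gives each heavy tuple a scale at which it appears often enough and, on average over tuples, meets little interference.

**Lemma 3** *There are scales $p^T$, one for each heavy $T$, such that $\pi(p^T)\ge(\eta/2)^dB_T/\beta$ and*

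$$\sum_{T\text{ heavy}}\mathbf E\big[I(T,u)\mid T\in u\big]\le2^d\eta\beta,$$

*where $u$ has scale $p^T$ in the term for $T$.*

**Proof.** Let $\mu(T)=B_T/\beta$, a probability distribution on $[n]^d$. Let $p_j^T$ be the largest power of $1/2$ not exceeding $\eta\,\mu(i_j\mid i_1,\dots,i_{j-1})$. Each of these conditional probabilities is at least $\mu(T)\ge\eta/n^d$, so $p^T$ is a scale. Their product is $\mu(T)$, which proves the first claim.

Fix a nonempty $J\subseteq[d]$, and consider the tuples that differ from $T$ exactly in the positions of $J$. Given $T\in u$, each lies in $u$ with probability $\prod_{j\in J}p_j^T$. Their total $B$-weight is at most $\beta$ times the marginal probability of $(i_j)_{j\notin J}$. By the chain rule, their contribution to the expected interference is at most

$$\eta\beta\prod_{j\in J}\mu(i_j\mid i_h,\ h<j)\ \prod_{j\notin J}\mu(i_j\mid i_h,\ h<j,\ h\notin J).$$

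For every $j$, the factor belonging to $j$ is a probability distribution in $i_j$ that depends only on earlier coordinates. Summing over $i_d$, then $i_{d-1}$, and so on, bounds the total over heavy $T$ by $\eta\beta$. There are fewer than $2^d$ sets $J$. □

**Lemma 4** *Fix $d$ and $\epsilon$. Given an oracle for $F$ and a weight bound $W$, a polynomial time algorithm makes $(\log n)^{O(1)}$ queries in two rounds and outputs a set $\mathbf S$ with $1\le|\mathbf S|\le d$ and a number $\omega$ such that:*

*(a) $|\omega|\le\Lambda W$, where $\Lambda=(\log n)^{O(1)}$;*

*(b) $\sum_{1\le|S|\le d}\big|\mathbf E[\omega\mathbf 1\{\mathbf S=S\}]-\hat F(S)\big|\le\epsilon W$;*

*(c) if $F$ has degree at most $d$ and $|\mathbf S|=d$, then $\omega$ is a nonnegative multiple of $\hat F(\mathbf S)$.*

**Proof.** First consider Steps 1–3. Let $\theta=\theta(z,T)$ be the success probability of one trial. Given $z$ and $p$, Step 1 accepts $T$ with probability $\pi(p)$ times the success probability of a trial of scale $p$. The factor $\pi(p)$ cancels in Step 3. Also $\mathbf E\tau=\sum_{i=0}^{M-1}(1-\theta)^i$. Therefore

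$$\mathbf E\big[\omega\mathbf 1\{T\text{ is output}\}\mid z\big]=A_T(z)\big(1-(1-\theta)^M\big).$$

By (3), the total bias over proper tuples is at most

$$\sum_T\mathbf E_z\big[|A_T(z)|(1-\theta)^M\big]. \tag{5}$$

Tuples that are not heavy contribute at most $\eta\beta$, by (4). For heavy $T$, the event $|A_T(z)|>B_T/\eta$ contributes at most $\eta\,\mathbf EA_T^2/B_T\le\eta B_T$. These terms also sum to at most $\eta\beta$.

In the remaining case, Lemma 3 gives $|A_T(z)|\le B_T/\eta\le LW\pi(p^T)$. Let $f=f(z,T)$ be the probability that a box of scale $p^T$, conditioned on containing $T$, is not decoded as $T$. Then $\theta\ge(1-f)/P$. Considering $f\ge1/2$ and $f<1/2$ separately, we obtain

$$(1-\theta)^M\le2f+e^{-M/(2P)}\le2f+\eta.$$

By Lemmas 2 and 3, this case contributes at most $6d\ell2^d\eta\beta+\eta\beta$. Altogether, (5) is at most $(3+6d\ell2^d)\eta\beta\le\epsilon W$.

To cover all degrees, choose $j\in[d]$ uniformly and run Steps 1–3 with parameters $j$ and $\epsilon/d$. Forget the order of $T$ and multiply the weight by $d/j!$. If Step 1 stops, output $\mathbf S=\{1\}$ with weight $0$. This gives (a) and (b). Under the hypothesis of (c), equation (3) reads $A_T(z)=\hat F(T)$, which gives (c). □

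## 5 $(1-\epsilon)$-Approximation with $\tilde O(n)$ Queries

Sampling Fourier coefficients is a known way to approximate a function uniformly [5]. Lemma 4 lets us do it from queries.

Let $d=\lceil\epsilon^{-1}\ln(1/\epsilon)\rceil$. Draw $N=\lceil2\Lambda^2\epsilon^{-2}\ln(2^{n+1}/\epsilon)\rceil$ independent samples $(\mathbf S_r,\omega_r)$, and form

$$G(x)=\frac1N\sum_{r=1}^N\omega_r\,\rho^{|\mathbf S_r|}\chi_{\mathbf S_r}(x).$$

By Lemmas 4(b) and 1(c), $\mathbf EG(x)$ is within $2\epsilon W$ of $\mathcal NF(x)-\hat F(\emptyset)$. Apply Hoeffding's inequality and a union bound. With probability at least $1-\epsilon$,

$$|G(x)+\hat F(\emptyset)-\mathcal NF(x)|\le3\epsilon W\qquad\text{for all }x.$$

Find a maximizer $\hat x$ of $G$ by exhaustive search, and output a perturbation of $\hat x$. On the above event, Lemma 1(b) gives

$$\mathcal NF(\hat x)\ge\max\mathcal NF-6\epsilon W\ge\mathrm{OPT}-7\epsilon W.$$

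This argument needs only $F\ge0$ and a weight bound of order $\mathrm{OPT}$, so it applies more widely. Call a function $\{-1,1\}^k\to[0,1]$ an *$m$-constraint* if it attains $1$ and differs from $1$ on at most $m$ points. Clauses have $m=1$, and not-all-equal constraints of any length have $m=2$. A nonzero nonnegative constraint of bounded arity and domain size becomes an $m$-constraint with bounded $m$ after scaling and encoding the domain by bits.

Let $F$ be a weighted sum of $m$-constraints with total weight $w_0$. Then $mw_0$ is a weight bound, $0\le F\le w_0$, and the mean of $F$ is at least $w_0/(m+1)$. So a uniform assignment has value at least $w_0/(2m+2)$ with probability at least $1/(2m+2)$. Take $W$ to be $2m(m+1)$ times the largest of $O(m\log(1/\epsilon))$ random values. Then $W\le2m(m+1)\mathrm{OPT}$, and $W$ is a weight bound with probability at least $1-\epsilon$. We have proved the following theorem.

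**Theorem 1** *For every fixed $\epsilon>0$, MAX SAT has an exponential time randomized algorithm with performance guarantee $1-\epsilon$ that makes $\tilde O(n)$ queries in two rounds. The same holds for nonnegatively weighted sums of $m$-constraints with $m$ fixed, and hence for every MAX CSP of bounded arity and domain size.*

The number of queries is optimal up to logarithmic factors.

**Theorem 2** *For fixed $\epsilon>0$ and sufficiently large $n$, any randomized algorithm with performance guarantee $1/2+\epsilon$ makes at least $2\epsilon^2n$ queries in the worst case, even on unit clauses with real weights.*

**Proof.** Let $g$ be a standard Gaussian vector in $\mathbb R^n$. Put $\kappa=\sqrt{2/\pi}$, $A=(\kappa n+n^{2/3})/2$ and $F(x)=A+g\cdot x/2$.

With probability $1-o(1)$, the sum $\sum_i|g_i|$ is within $n^{2/3}$ of $\kappa n$. In that case $F$ is an objective function. Indeed, give weight $|g_i|$ to the literal of $x_i$ with the sign of $g_i$, and add both literals of $x_1$ with weight $A-\sum_i|g_i|/2$. Also $\mathrm{OPT}\ge\kappa n$ in that case.

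Suppose the algorithm makes at most $q$ queries. Fix its coins, enforce this limit for all $g$, and count its output $x$ as one more query. Orthonormalize the queries in the order they are made. Given the previous answers, the component of $g$ in each new direction is standard Gaussian. So the projection of $g$ onto the span of the queries has expected squared length at most $q+1$. Hence $\mathbf E|g\cdot x|\le\sqrt{n(q+1)}$.

Averaging the performance guarantee over $g$ and the coins yields

$$(1/2+\epsilon-o(1))\kappa n\le A+\tfrac12\sqrt{n(q+1)}.$$

Thus $q\ge(8\epsilon^2/\pi-o(1))n$. □

## 6 Simulating an $\alpha$-Approximation Algorithm

Suppose we have a polynomial time $\alpha$-approximation algorithm for explicit instances. We construct an instance on which to run it. Let $d$ be as in Section 5.

**Step 1.** Estimate every $\hat F(S)$ with $|S|\le d$ to within $\epsilon W/(n+1)^d$ by averaging over uniform assignments, as in [12]. Multiply each estimate by $\rho^{|S|}$, and let $H$ be the polynomial with these coefficients.

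**Step 2.** Maximize $c'$ over all functions $F'=c'+F_{\mathcal C'}$ such that $c'\ge0$, all clauses of $\mathcal C'$ have length at most $d$, and $\|\mathcal NF'-H\|\le3\epsilon W$. This is a linear program of size $n^{O(d)}$ in $c'$ and the weights.

**Step 3.** Run the given algorithm on $\mathcal C'$, and output a perturbation of its answer $x$.

Since $0\le F\le W$, polynomially many queries make Step 1 succeed with probability at least $1-\epsilon$. (If the program is infeasible, we output any assignment.) Assume Step 1 succeeds. By Lemma 1(c), $\|H-\mathcal NF\|\le2\epsilon W$.

Consider any rewriting $F=c+F_{\mathcal C}$, and replace each clause longer than $d$ by the constant $1$. By Lemma 1(c), the result is feasible in Step 2. Hence the optimal solution satisfies

$$c'\ge c,\qquad\|\mathcal NF'-\mathcal NF\|\le5\epsilon W.$$

In particular, $\max F'\ge\max\mathcal NF'\ge\mathrm{OPT}-6\epsilon W$. The total weight of $\mathcal C'$ is at most twice the mean of $F'$, and so at most $2(1+5\epsilon)W\le4W$. Lemma 1(b), applied to $F'$, now gives

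$$\begin{aligned}\mathbf E\,\mathcal NF(x)&\ge\mathbf E F'(x)-9\epsilon W\\&\ge(1-\alpha)c'+\alpha\max F'-9\epsilon W\\&\ge(1-\alpha)c+\alpha\,\mathrm{OPT}-15\epsilon W.\end{aligned}$$

**Theorem 3** *If MAX SAT has a polynomial time $\alpha$-approximation algorithm, then for every fixed $\epsilon>0$ it has a randomized polynomial time $(\alpha-\epsilon)$-approximation algorithm that uses only value queries. Its expected value is at least $c+\alpha(\mathrm{OPT}-c)-\epsilon\,\mathrm{OPT}$ for every rewriting $F=c+F_{\mathcal C}$.*

## 7 0.785-Approximation Algorithm

We now require both polynomial time and $\tilde O(n)$ queries. Let $\mathcal Y$ be the set of Gram matrices $Y$ of unit vectors $v_0,\dots,v_n$ that satisfy the triangle inequalities

$$1+s_is_jY_{ij}+s_js_kY_{jk}+s_is_kY_{ik}\ge0$$

for all distinct $i,j,k$ and all signs $s_i,s_j,s_k$. This is the feasible region of the MAX 2SAT relaxation in [2]. An assignment $x^*$ gives a matrix $Y^*\in\mathcal Y$ through $v_i=x_i^*v_0$. As usual, we neglect arbitrarily small numerical errors.

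We first show that samples represent all of $\mathcal Y$ accurately.

**Lemma 5** *Let $h(S,\sigma,Y)\in[-1,1]$ be defined for $\sigma=\pm1$ and $Y\in\mathcal Y$. Suppose it changes by at most $6\delta$ when every entry of $Y$ changes by at most $\delta$. Then the average of $|\omega|\,h(\mathbf S,\mathrm{sgn}\,\omega,Y)$ over $\tilde O(n)$ samples from Lemma 4 is, with probability at least $1-\epsilon$, within $\epsilon W$ of its expectation for all $Y\in\mathcal Y$.*

**Proof.** Given $Y$, cut its vectors by $O(\delta^{-2}\log n)$ random hyperplanes. A hyperplane separates $v_i$ and $v_j$ with probability $\arccos(Y_{ij})/\pi$ [9]. By Hoeffding's inequality, there is a choice of hyperplanes for which the cosine of $\pi$ times the separating fraction is within $\delta/2$ of $Y_{ij}$ for every pair. Assign the resulting table of signs to $Y$.

Matrices with the same table differ by at most $\delta$ in each entry. So $\mathcal Y$ has an entrywise $\delta$-net of size $\exp(O(\delta^{-2}n\log n))$. Take $\delta=\epsilon/(24\Lambda)$. By Hoeffding's inequality and a union bound, $\tilde O(n)$ samples give error at most $\epsilon W/2$ on the net with the required probability. Passing to an arbitrary $Y$ adds at most $12\delta\Lambda W=\epsilon W/2$. □

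We use the threshold rounding of Raghavendra and Tan [16]. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Write $b_i=Y_{0i}$ and $v_i=b_iv_0+\sqrt{1-b_i^2}\,v_i'$, with $v_i'$ a unit vector orthogonal to $v_0$. For a standard Gaussian vector $g$, set $z_i=1$ if

$$g\cdot v_i'\le t_i:=\Phi^{-1}((1+b_i)/2),$$

and $z_i=-1$ otherwise. Then $\mathbf Ez_i=b_i$. In [16], the constant in the next lemma is found numerically to be about $0.858$. The value $4/5$ suffices here and can be proved by hand.

**Lemma 6** *For $1\le i<j\le n$ and $\sigma=\pm1$, we have $1-\sigma\mathbf Ez_iz_j\ge\frac45(1-\sigma Y_{ij})$.*

**Proof.** Negating $v_i$ negates $z_i$, so we may take $\sigma=1$, $i=1$ and $j=2$. If $|b_1|=1$ or $|b_2|=1$, then $\mathbf Ez_1z_2=Y_{12}$ and we are done. Otherwise write $b_i=\tanh\xi_i$, and put

$$H=\cosh(\xi_1+\xi_2),\quad K=\cosh(\xi_1-\xi_2),\quad s=\sqrt{(1-b_1^2)(1-b_2^2)}=\frac2{H+K}.$$

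With $r=v_1'\cdot v_2'$, we have $1-b_1b_2=sK$ and $Y_{12}=b_1b_2+sr$. The claim becomes

$$\mathrm{Cov}(z_1,z_2)\le s(K+4r)/5. \tag{6}$$

If $r\ge0$, the Hermite expansion and the Cauchy–Schwarz inequality give $\mathrm{Cov}(z_1,z_2)\le sr$. This implies (6), since $K\ge1\ge r$.

Now let $r=-R<0$. The triangle inequalities give $sR\le(1\pm b_1)(1\pm b_2)=se^{\pm(\xi_1+\xi_2)}$. Thus

$$|\xi_1+\xi_2|\le\ln\frac1R\le\frac{1-R}{\sqrt R},\qquad H\le H_R:=1+\frac{(1-R)^2}{2R}.$$

Comparing the Gaussian measure of the square $[-|t_i|,|t_i|]^2$ with that of its inscribed disc gives $b_i^2\ge1-e^{-t_i^2/2}$. Equivalently, $\varphi(t_i)\ge(1-b_i^2)/\sqrt{2\pi}$. Hence $t_i$ is an odd function of $\xi_i$ with derivative $(1-b_i^2)/(2\varphi(t_i))\le\sqrt{\pi/2}$, and so

$$\frac{(t_1+t_2)^2}4\le\frac{\pi(1-R)^2}{8R}.$$

For $0\le y<R$, the bivariate normal density with correlation $-y$ therefore satisfies

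$$\begin{aligned}\varphi_{-y}(t_1,t_2)&=\frac{\varphi(t_1)\varphi(t_2)}{\sqrt{1-y^2}}\exp\Big(-\frac{y(t_1+t_2)^2}{4(1-y)}+\frac{y(t_1-t_2)^2}{4(1+y)}\Big)\\&\ge\frac{s^2}{2\pi}\Big(1-\frac{\pi(1-R)}8\Big).\end{aligned}$$

The derivative of the bivariate normal distribution function with respect to the correlation is its density [14]. Using $2/\pi\ge5/8$, we obtain

$$-\mathrm{Cov}(z_1,z_2)=4\int_0^R\varphi_{-y}(t_1,t_2)\,dy\ge\frac{s^2R(3+2R)}8.$$

This proves (6) if $K\ge4R$. If $K<4R$, it remains to check that

$$(4R-K)(H_R+K)\le\frac{15R+10R^2}4. \tag{7}$$

If $R\ge3/4$, then $H_R\le(7-R)/6$. The left side of (7) is at most

$$\Big(\frac{4R+H_R}2\Big)^2\le\Big(\frac{7+23R}{12}\Big)^2=\frac{15R+10R^2}4-\frac{(1-R)(169R-49)}{144},$$

as required.

If $R<3/4$, the left side of (7) decreases for $K\ge1$. At $K=1$, (7) is equivalent to $R^3+R^2/2-2R+1\ge0$. This is clear for $R\le1/2$. For $R\ge1/2$, the expression is at least $(1-R)^2$. □

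Fix $\lambda\in(0,1)$ and define

$$Q(Y)=\lambda\sum_i\hat F(\{i\})Y_{0i}+\frac45\lambda^2\sum_{i<j}\hat F(\{i,j\})Y_{ij}.$$

This objective is the same for all equivalent instances, whatever their clause lengths. The algorithm is as follows.

**Step 1.** Estimate $Q$ from $\tilde O(n)$ samples with $d=2$.

**Step 2.** Maximize the estimate over $\mathcal Y$ by semidefinite programming.

**Step 3.** Round the solution $Y$ to $z$ as above. Obtain the output $x$ by flipping each $z_i$ independently with probability $(1-\lambda)/2$.

By Lemmas 4 and 5, with probability at least $1-\epsilon$ we have $Q(Y)\ge\max_{\mathcal Y}Q-4\epsilon W$. Fix such a $Y$ and any rewriting $F=c+F_{\mathcal C}$. For a clause $C$ of length $k$, with $a=a^C$,

$$\mathbf EU_C(x)=2^{-k}\Big((1+\lambda)^k-\sum_{S\subseteq S_C}\lambda^{|S|}\big(1-\chi_S(a)\,\mathbf E\chi_S(z)\big)\Big).$$

All terms of the inner sum are nonnegative. We discard those with $|S|\ge3$ and apply Lemma 6 to those with $|S|=2$. This gives $\mathbf EU_C(x)\le f_C(Y)$, where

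$$f_C(Y)=2^{-k}\Big((1+\lambda)^k-\lambda\sum_{i\in S_C}(1-a_iY_{0i})-\frac45\lambda^2\sum_{\{i,j\}\subseteq S_C}(1-a_ia_jY_{ij})\Big).$$

By (2), $\sum_Cw(C)f_C(Y)+Q(Y)$ does not depend on $Y$. So for every assignment $x^*$,

$$\sum_Cw(C)f_C(Y)\le\sum_Cw(C)f_C(Y^*)+4\epsilon W. \tag{8}$$

If $x^*$ makes exactly $t$ literals of $C$ true, then

$$f_C(Y^*)=2^{-k}\big((1+\lambda)^k-2\lambda t-\tfrac85\lambda^2t(k-t)\big).$$

For $t=0$ this is at most $1$. For $t\ge1$, we use $2\lambda\ge\frac85\lambda^2$ and $t-1+t(k-t)\ge k-1$ to get $f_C(Y^*)\le1-\delta_k$, where

$$\delta_k=1-2^{-k}\big((1+\lambda)^k-2\lambda-\tfrac85\lambda^2(k-1)\big).$$

Let $W_k^*$ be the weight of the clauses of $\mathcal C$ of length $k$ that $x^*$ satisfies. By (8),

$$\mathbf EF(x)\ge c+\sum_{k\ge1}\delta_kW_k^*-O(\epsilon W). \tag{9}$$

The table lists the $\delta_k$, rounded down, together with the coefficients of the flow algorithm of [2].

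| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| flows [2] | 0.750 | 0.750 | 0.775 | 0.789 | 0.810 | 0.822 |
| $\lambda=1/2$ | 0.750 | 0.787 | 0.803 | 0.821 | 0.843 | 0.868 |
| $\lambda=4/7$ | $11/14$ | 0.798 | 0.788 | 0.788 | 0.801 | 0.823 |

For $\lambda=4/7$ and $k\ge7$, we have $\delta_k\ge1-(11/14)^7>0.81$. So $\delta_k\ge11/14>0.7857$ for every $k$.

**Theorem 4** *For every fixed $\epsilon>0$, MAX SAT has a randomized polynomial time algorithm with performance guarantee $11/14-\epsilon$ that makes $\tilde O(n)$ queries. For each fixed $\lambda\in(0,1)$, the bound (9) holds for every rewriting of $F$ and every assignment $x^*$.*

When all clauses have at most three literals, we can also use the cubic coefficients. We need the following result of Karloff and Zwick [11], whose proof was completed in [19]. Suppose that the Gram matrix of $v_0$ and the vectors of a clause $C$, with $|C|\le3$, is the second moment matrix of a distribution $\mu$ on assignments, where $x_0=1$. Then random hyperplane rounding satisfies $C$ with probability at least $\frac78\Pr_\mu[C\text{ is satisfied}]$.

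For a triple $S$, a vector $a\in\{-1,1\}^S$ and a sign $\sigma$, put

$$l(a)=1+\sum_{i\in S}a_iY_{0i}+\sum_{\{i,j\}\subseteq S}a_ia_jY_{ij},\qquad h(S,\sigma,Y)=\min_{\chi_S(a)=-\sigma}l(a).$$

We claim that $\mu(a)=\big(l(a)+\sigma\chi_S(a)h(S,\sigma,Y)\big)/8$ is nonnegative. For $\chi_S(a)=-\sigma$, this follows from the definition of $h$. Otherwise $8\mu(a)=l(a)+l(a')$ for some $a'$ differing from $a$ in one or three coordinates. In either case this sum is twice the left side of a triangle inequality.

Thus $\mu$ is a distribution with first and second moments given by $Y$ and with third moment $\sigma h$. In particular $|h|\le1$, and $\sigma h(S,\sigma,Y^*)=\chi_S(x^*)$.

Let $\sigma_S$ be the sign of $\hat F(S)$, chosen arbitrarily if $\hat F(S)=0$, and define

$$Q_3(Y)=\hat F(\emptyset)+\sum_i\hat F(\{i\})Y_{0i}+\sum_{i<j}\hat F(\{i,j\})Y_{ij}+\sum_{|S|=3}|\hat F(S)|\,h(S,\sigma_S,Y).$$

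Then $Q_3(Y^*)=F(x^*)$. By linearity, $Q_3(Y)$ is the weighted sum of the probabilities that the clauses are satisfied under these local distributions. (For shorter clauses, the local distribution is determined by $Y$.) So hyperplane rounding of $Y$ has expected value at least $\frac78Q_3(Y)$.

Finally, draw $\tilde O(n)$ samples with $d=3$. Let a sample contribute $\omega Y_{0i}$, $\omega Y_{ij}$ or $|\omega|\,h(\mathbf S,\mathrm{sgn}\,\omega,Y)$, according as $\mathbf S$ is $\{i\}$, $\{i,j\}$ or a triple. By Lemma 4(b),(c) and Lemma 5, with probability at least $1-\epsilon$ the average is within $2\epsilon W$ of $Q_3-\hat F(\emptyset)$ throughout $\mathcal Y$. The average is a sum of minima of affine functions, so a semidefinite program maximizes it. The maximizer has $Q_3(Y)\ge\mathrm{OPT}-4\epsilon W$, and we have the following theorem.

**Theorem 5** *For every fixed $\epsilon>0$, MAX 3SAT has a randomized polynomial time algorithm with performance guarantee $7/8-\epsilon$ that makes $\tilde O(n)$ queries.*

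## 8 Concluding Remarks

A nearly linear number of values contains enough information to solve MAX SAT to any fixed accuracy, and polynomially many values are as useful as the clauses for polynomial time approximation.

The number of queries in Theorem 1 must grow exponentially with $1/\epsilon$. For $a\in\{-1,1\}^k$, take $k$ clauses of weight $1$, where the $j$-th is false exactly when $x$ first differs from $a$ in position $j$. Then $F(x)=k-1+\mathbf 1\{x=a\}$, so the guarantee $1-1/(2k)$ needs $\Omega(2^k)$ queries.

We have not shown that Theorem 3 holds with $\tilde O(n)$ queries. For unrestricted clause lengths, Theorem 4 is what we obtain under both requirements. It remains open whether this gap is inherent, and whether the logarithmic factors in Theorem 1 can be removed.
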